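# Asynchronous Learning and Fixed-Point Iterations over Networks: A Comparison Principle with Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed showed that, on a fixed network and for sufficiently small step-sizes, random failures leave the convergence rate of diffusion adaptation nearly unchanged. We prove a nonasymptotic comparison for networks of any size and for nonlinear recursions that need not be contractive. For smooth convex costs with a common minimizer, and failures that are independent over time, the asynchronous network and its synchronous mean halve the worst agent's error in times that differ by a factor of at most $24/(1-\theta)$. The index $\theta$ is computed locally from first- and second-order moments, and the order $1/(1-\theta)$ of the slowdown is optimal. The same principle shows that every relaxed nonexpansive iteration, including ADMM over lossy links, keeps its synchronous convergence time under random block updates and bounded delays, up to a constant. We also obtain steady-state bounds, which are two-sided for quadratic costs and doubly-stochastic weights. When failures have memory, the comparison survives for doubly-stochastic weights but can fail exponentially for left-stochastic weights.

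## I. Introduction

Distributed methods for estimation and learning are usually designed for agents that update in unison [3]. In operation, links drop, data arrive irregularly, and agents sleep. One would like to know when a guarantee proved for the synchronous design remains valid in operation.

Zhao and Sayed [1] modeled these events by random step-sizes and random combination matrices. They proved that diffusion strategies remain mean-square stable under a condition that does not involve the topology. In [2] they showed that the asynchronous and synchronous mean-square rates agree up to $O(\nu^{1+1/N^2})$, where $\nu$ measures the step-sizes and $N$ is the number of agents. This conclusion concerns a fixed network as $\nu\to0$, and every individual cost is assumed strongly convex.

Nonasymptotic studies typically bound the progress made in one step or one fixed window. This applies to random averaging [4], [5] and to decentralized gradient methods with doubly-stochastic weights [6]. Randomized fixed-point iterations converge in great generality [7], [8], but their linear rates are derived from a contraction or quasi-strong monotonicity property [9], [10], or from an error bound [12]. An error bound with constant $K$ yields a convergence time of order $K^2$, even when the synchronous time is of order $K$. For ADMM over lossy links, the linear rate in [13] is local. Dependent failures and delays have been studied for particular recursions in [14]–[16].

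The closest result we know is due to Hannah and Yin [11]. For an $r$-Lipschitz operator with $r<1$, they show that asynchronous block updates attain the worst-case synchronous complexity of that class, with constant $1+o(1)$ and possibly unbounded delays. Their result does not cover operators that contract only over many steps, and it does not compare the two implementations on a given instance.

We address the following questions:

1. Is an asynchronous network as fast as its own synchronous mean, uniformly in the size, topology, costs and step-sizes? Can it be much faster?
2. Is this property special to diffusion, and does it survive delays?
3. Must the failures be independent over time?
4. Is there a similar comparison for the steady-state error?

The main idea is to avoid estimating either rate. We show that an asynchronous trajectory can separate from the synchronous one only by reducing its own squared error in proportion to the squared separation. Therefore, it either makes progress directly or stays near a trajectory that does.

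Several ingredients are known. Mean-square dissipation inequalities appear in [5], [7], [8], and a randomized iteration is compared with its mean iteration, for another purpose, in [17]. The history term used for delays is from [9], and the treatment of memory follows the mixingale method [18]. The contribution here is the bound on separation by dissipation for nonlinear maps, and the comparisons that follow from it. Longer proofs are placed in the appendices.

*Notation.* All spaces are real and finite-dimensional, and no universal constant depends on their dimension. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Var}(u)=\mathbb E\|u-\mathbb Eu\|^2$. Inequalities between vectors are entrywise.

## II. Preliminaries

### A. Cost Functions

A network of $N$ agents seeks to minimize $\sum_k J_k(w)$ over $w\in\mathbb R^M$. At time $i$, agent $k$ can evaluate a random approximation $g_{k,i}$ of its gradient.

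**Assumption 1 (Costs and gradients).** Each $J_k$ is convex and differentiable. The vector $g_{k,i}(w)$ is square-integrable with mean $\nabla J_k(w)$, and for some $L_k>0$ and all $w,w'$,

$$\mathbb E\|g_{k,i}(w)-g_{k,i}(w')\|^2\le L_k\,(w-w')^{\mathsf T}\big(\nabla J_k(w)-\nabla J_k(w')\big).\tag{1}$$

Condition (1) holds when $g_{k,i}$ is the gradient of a random convex loss with $L_k$-Lipschitz gradient. It implies that $\nabla J_k$ is $L_k$-Lipschitz. Strong convexity is not required, and some costs may be zero.

**Assumption 2 (Common minimizers).** The set $\mathcal W^o=\bigcap_k\arg\min J_k$ is nonempty, and $g_{k,i}(w^o)=0$ almost surely for each $w^o\in\mathcal W^o$.

This assumption isolates the transient behavior. It is removed in Section VI.

### B. Error Measure and Halving Time

Let $x=\mathrm{col}\{x_1,\dots,x_N\}$ be a square-integrable state, and let $Z$ be a nonempty closed convex set of target states. The worst-agent error is

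$$\epsilon^2(x)\triangleq\inf_z\ \max_k\ \mathbb E\|x_k-z_k\|^2,\tag{2}$$

where $z$ ranges over square-integrable $Z$-valued random vectors. Replacing $z$ by $\mathbb E[z\mid x]$ shows that $z$ may be taken to be a function of $x$.

For diffusion under Assumption 2, we take $Z=\{\mathbb 1\otimes w^o:w^o\in\mathcal W^o\}$. When the minimizer is unique, (2) is the measure used in [1]. When $N=1$, it equals $\mathbb E\,\mathrm{dist}^2(x,Z)$.

The *halving time* of a recursion is the least $t\ge1$ such that $\epsilon(x_t)\le\frac12\epsilon(x_0)$ for every square-integrable $x_0$ independent of the iterations. It is infinite if there is no such $t$.

## III. Asynchronous Networks

### A. Synchronous Diffusion

Given step-sizes $\bar\mu_k$ and a left-stochastic matrix $\bar A=[\bar a_{\ell k}]$, the synchronous recursion is

$$\bar w_{k,i}=\sum_\ell\bar a_{\ell k}\big(\bar w_{\ell,i-1}-\bar\mu_\ell\nabla J_\ell(\bar w_{\ell,i-1})\big).\tag{3}$$

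We denote by $\tau$ its halving time computed over *deterministic* initial conditions only. This is our benchmark, and it involves no randomness.

**Lemma 1 (Deterministic starts suffice).** *Let Assumptions 1 and 2 hold, and let $\bar\mu_kL_k\le2$ for all $k$. Then $4\tau$ iterations of (3) halve $\epsilon$ from every random initial condition. If $\bar A$ is doubly stochastic, they also halve the Euclidean distance to $Z$. The first statement holds without Assumption 2 if $Z$ consists of a single fixed point of (3).*

*Proof:* See Appendix A. ∎

### B. Asynchronous Diffusion

Following [1], we consider

$$\psi_{k,i}=w_{k,i-1}-\mu_k(i)\,g_{k,i}(w_{k,i-1}),\qquad w_{k,i}=\sum_\ell a_{\ell k}(i)\,\psi_{\ell,i}.\tag{4}$$

The step-sizes $\mu_k(i)\ge0$ and the left-stochastic matrices $A_i=[a_{\ell k}(i)]$ are random, with means $\bar\mu_k>0$ and $\bar A$. Except in Section V-D, the step-sizes, the matrices and the gradient approximations form three independent i.i.d. sequences. Dependence across agents is arbitrary.

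Let $a_k$ denote the $k$-th column of $A_i$, and $\bar a_k$ its mean. Let $\theta_A$ be the least nonnegative number such that

$$\mathrm{Cov}(a_k)\preceq\theta_A\big(\mathrm{diag}(\bar a_k)-\bar a_k\bar a_k^{\mathsf T}\big)\quad\text{for all }k.\tag{5}$$

The *dispersion index* of the network is

$$\theta\triangleq\max\Big\{\theta_A,\ \max_k\frac{L_k\,\mathbb E\mu_k^2(i)}{2\bar\mu_k}\Big\}.\tag{6}$$

The covariances in (5) are entries of the Kronecker covariance of [1]. The ratio $\mathbb E\mu_k^2/\bar\mu_k$ is the one that appears in the stability condition there.

### C. Properties of the Asynchronous Model

The analysis rests on one property of the two steps in (4).

**Definition 1.** Let $0<\theta<1$. A random map $F$ on the state space, with square-integrable values and mean $\bar F(x)=\mathbb EF(x)$, is a *$\theta$-stage* if there is a deterministic row-stochastic matrix $P$ such that, for all $x,y,k$,

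$$\|\bar F_k(x)-\bar F_k(y)\|^2+\frac1\theta\mathrm{Var}\big(F_k(x)-F_k(y)\big)\le\sum_\ell P_{k\ell}\|x_\ell-y_\ell\|^2.\tag{7}$$

Thus $F$ would still be mean-square nonexpansive if the variance of its fluctuations were multiplied by $1/\theta$.

**Lemma 2 (Diffusion stages).** *If the index (6) satisfies $\theta<1$, both steps of (4) are $\theta$-stages. Moreover, if $a_{kk}(i)\ge\delta$ almost surely for all $k$, then $\theta_A\le1-\delta$.*

*Proof:* For the combination step, (7) with $P=\bar A^{\mathsf T}$ is (5) applied to each coordinate of $x-y$.

For the adaptation step, put $\Delta=x_k-y_k$ and $G=\mu_k(i)(g_{k,i}(x_k)-g_{k,i}(y_k))$. By (1) and (6), $\mathbb E\|G\|^2\le2\theta\Delta^{\mathsf T}\mathbb EG$. The left side of (7) is therefore at most
$$\|\Delta\|^2-2\Delta^{\mathsf T}\mathbb EG+\theta^{-1}\mathbb E\|G\|^2\le\|\Delta\|^2,$$
so we may take $P=I$.

Both sides of (5) annihilate $\mathbb 1$, so it suffices to test vectors $u$ with $u_k=0$. The Cauchy–Schwarz inequality gives $(a_k^{\mathsf T}u)^2\le(1-\delta)\sum_\ell a_{\ell k}u_\ell^2$. Taking expectations and subtracting $(\bar a_k^{\mathsf T}u)^2$ proves the last claim. ∎

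### D. Two Useful Models

*1) Bernoulli and Beta networks.* In the Bernoulli model of [1], each nominal step-size $\mu_k$ and each nominal weight $a_{\ell k}$, $\ell\ne k$, is switched off at random. Lost weight is returned to the diagonal. Lemma 2 gives
$$\theta\le\max_k\max\{1-a_{kk},\ \mu_kL_k/2\},$$
whatever the failure probabilities and their correlations across the network. The same bound holds for the Beta model, where the nominal values are scaled by random factors in $[0,1]$.

*2) Random block updates.* Let $T$ be any nonexpansive map with a nonempty fixed-point set $Z$, and let $S=I-T$. Consider

$$x_{i+1}=x_i-\eta\,U_iS(\hat x_i),\qquad \mathbb EU_i=pI,\qquad\mathbb EU_i^{\mathsf T}U_i\preceq pI,\tag{8}$$

where $0<\eta<1$, $0<p\le1$, the matrices $U_i$ are i.i.d., and $\hat x_i$ is a possibly outdated copy of $x_i$. We treat the whole vector as one agent in (2) and (7). Typically $U_i$ selects a random set of blocks. If block $e$ is selected with probability $p_e$, scaling it by $p/p_e$, with $p=\min_ep_e$, gives (8).

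One example is decentralized ADMM on an undirected graph [13]. Agent $k$, of degree $d_k$, stores a vector $x_{k\ell}$ for each neighbor $\ell$. For a penalty $c>0$,
$$w_k(x)=\arg\min_w\Big\{J_k(w)-w^{\mathsf T}\sum_\ell x_{k\ell}+\frac{cd_k}2\|w\|^2\Big\},\qquad T(x)_{k\ell}=2c\,w_\ell(x)-x_{\ell k}.$$
Here $U_i$ records which packets arrive. The costs need not be smooth or share a minimizer.

## IV. Main Results

We summarize the conclusions before stating them in full. Theorem 1 compares any sequence of independent $\theta$-stages with the sequence of their means. For diffusion, Theorem 2 deduces that the halving time $\tau_{\rm async}$ of (4) satisfies
$$\frac{1-\theta}{6}\,\tau\le\tau_{\rm async}\le\frac{24}{1-\theta}\,\tau .$$
For example, every Bernoulli network with $a_{kk}\ge\frac12$ and $\mu_k\le1/L_k$ has $\tau/12\le\tau_{\rm async}\le48\tau$. The failure probabilities matter only through the mean network, up to these constants.

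Theorem 3 gives the corresponding result for (8). With $n$ blocks and delays up to $\sqrt n$, a constant multiple of $n$ asynchronous block updates does the work of one synchronous iteration, for every nonexpansive $T$.

Theorem 4 treats failures with memory. Theorems 5 and 6 treat persistent noise, and Theorem 5 also allows distinct minimizers.

## V. Mean-Square Convergence Time

### A. The Comparison Principle

**Theorem 1 (Comparison principle).** *Let $F^1,F^2,\dots$ be independent $\theta$-stages with $F^j(z)=z$ almost surely for each $z\in Z$. Let $x_j=F^j(x_{j-1})$ and $y_j=\bar F^j(y_{j-1})$, where $x_0=y_0$ is square-integrable and independent of the stages. Put $\rho=2\theta/(1+\theta)$. Then, for every $n$,*

$$\max_k\mathbb E\|x_{k,n}-y_{k,n}\|^2\le\frac{\theta}{1-\theta}\,\epsilon^2(x_0),\tag{9}$$

*and*

$$\boxed{\begin{aligned}\epsilon^2(x_n)&\le\rho\,\epsilon^2(x_0)+2(1-\rho)\,\epsilon^2(y_n),\\ \epsilon^2(y_n)&\le\rho\,\epsilon^2(x_0)+2(1-\rho)\,\epsilon^2(x_n).\end{aligned}}\tag{10}$$

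*If the stages are grouped into identically distributed iterations, the halving time of each recursion is at most $6/(1-\theta)$ times that of the other.*

*Proof:* See Appendix B. ∎

For nonlinear maps, $y_n$ is not the mean of $x_n$, so the second inequality in (10) is not a consequence of Jensen's inequality. It shows that randomization cannot speed up the mean recursion by more than a factor depending on $\theta$.

### B. Diffusion Networks

**Theorem 2 (Convergence time of diffusion).** *Let Assumptions 1 and 2 hold, and let $\theta<1$. Then*

$$\boxed{\frac{1-\theta}{6}\,\tau\le\tau_{\rm async}\le\frac{24}{1-\theta}\,\tau}\tag{11}$$

*and $\epsilon^2(w_i)\le4^{-\lfloor i/\tau_{\rm async}\rfloor}\epsilon^2(w_0)$.*

*Suppose further that $\mathcal W^o=\{w^o\}$, that $\gamma\triangleq\max_k\bar\mu_kL_k\le1$, and that for some integer $m\ge1$ and some $\lambda>0$,*

$$\sum_\ell[\bar A^m]_{\ell k}\,\bar\mu_\ell\big(J_\ell(w)-J_\ell(w^o)\big)\ge\frac\lambda2\|w-w^o\|^2\quad\text{for all }k,w.\tag{12}$$

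*Then $\tau\le m+8(1+2m^2\gamma^2)/\lambda$.*

*Proof:* See Appendix C. ∎

Condition (12) asks only that each $m$-hop neighborhood be informative as a whole. Suppose, for instance, that $L_k\le L$, that $[\bar A^m]_{\ell k}\ge\pi_\ell/2$ for a probability vector $\pi$, and that $\sum_k\pi_kJ_k$ is $\lambda_o$-strongly convex. The choice $\bar\mu_k=1/(mL)$ then gives
$$\tau_{\rm async}=O\Big(\frac{mL}{(1-\theta)\lambda_o}\Big)$$
on any directed graph, even if no agent can identify $w^o$ alone.

The order $1/(1-\theta)$ in the upper bound of (11) is optimal. Take one agent with $J(w)=w^2/2$, and let its step-size be $2\theta$ with probability $q$ and zero otherwise. Each synchronous step multiplies the error by $1-2\theta q$. Each asynchronous step multiplies the mean-square error by $1-4\theta(1-\theta)q$. Hence $\tau_{\rm async}/\tau\to1/(1-\theta)$ as $q\to0$. At $\theta=1$ and $0<q<1$, only the synchronous recursion converges.

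### C. Fixed-Point Iterations and Delays

Let $\tau_h$ be the halving time of the deterministic map $I-hS$. Thus $\tau_{1/2}$ belongs to the usual synchronous method $(I+T)/2$.

**Theorem 3 (Nonexpansive iterations).** *Consider (8).*

*(a) If $\hat x_i=x_i$, the halving time lies between $(1-\eta)\tau_{\eta p}/6$ and $6\tau_{\eta p}/(1-\eta)$.*

*(b) For $0<h\le\frac12$, we have $\tau_h\le30\,\tau_{1/2}/h$.*

*(c) Let $U_i$ be independent of the past, including $\hat x_i$. Suppose that*
$$\|x_i-\hat x_i\|\le\sum_{j=1}^d\|x_{i-j+1}-x_{i-j}\|,\qquad\eta\,(1+2d\sqrt p)\le\tfrac12,$$
*where $x_i=x_0$ for $i<0$. Then*

$$\boxed{\mathbb E\,\mathrm{dist}^2(x_i,Z)\le\Big(\frac56\Big)^{\lfloor i/(d+\tau_{\eta p})\rfloor}\,\mathbb E\,\mathrm{dist}^2(x_0,Z).}\tag{13}$$

*Proof:* See Appendix D. ∎

The delay condition holds when each block of $\hat x_i$ is at most $d$ updates old, so inconsistent reads are allowed. For $p=1/n$, $d\le\sqrt n$ and $\eta=1/6$, the error halves every $O(n\tau_{1/2})$ block updates. Any global bound on the halving time of synchronous ADMM, or of another averaged splitting method, therefore carries over to its asynchronous version.

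The stages in Theorem 1 may vary with time, so anchored acceleration carries over as well.

**Corollary 1 (Anchoring).** *Let $N=1$, and let the stages in Theorem 1 be i.i.d. Suppose that $\mathrm{dist}(x,Z)\le K\|x-\bar F(x)\|$ for all $x$. Run*
$$x_j=\frac{x_0+jF^j(x_{j-1})}{j+1},\qquad j=1,\dots,n=\lceil4K\rceil.$$
*Then $\mathbb E\,\mathrm{dist}^2(x_n,Z)\le\big(1-\frac{1-\theta}4\big)\mathbb E\,\mathrm{dist}^2(x_0,Z)$.*

*Proof:* See Appendix D. ∎

Restarting gives a halving time of order $\lceil K\rceil/(1-\theta)$, with one sample per step and no variance reduction. For block-coordinate root-finding, other accelerated schemes are given in [20].

### D. Failures with Memory

We now drop independence. Number the half-steps of (4) by $j=1,2,\dots$. Let $(\mathbb F_j)$ be a filtration such that $\mathbb F_j$ determines $w_0$ and the parameters of the first $j$ half-steps.

We say that the failures have *memory at most $B$*, where $B\ge1$, if there is a nonincreasing sequence $\varphi_1,\varphi_2,\ldots\ge0$ with $\sum_n\varphi_n\le B$ and the following property. For each step-size or off-diagonal weight $c$ used in half-step $j$, with corresponding value $\bar c$ in (3),

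$$\big|\mathbb E[c\mid\mathbb F_r]-\bar c\big|\le\varphi_{j-r}\,\bar c\quad\text{almost surely},\qquad0\le r<j.\tag{14}$$

For example, let the links be independent stationary two-state Markov chains, with on-probabilities at least $q$ and second eigenvalues of modulus at most $\beta<1$. Then $\varphi_n=\beta^{\lceil n/2\rceil}/q$ and $B=2/(q(1-\beta))$ are valid for any number of links.

**Theorem 4 (Memory).** *Let Assumptions 1 and 2 hold with exact gradients. Suppose that, in both (3) and (4), all self-weights are at least $\frac12$ and agent $k$ uses step-sizes at most $1/L_k$.*

*(a) Let $\bar A$ and all $A_i$ be doubly stochastic, and let the memory be at most $B$. Let $b$ be the least positive integer with $\sum_{n>2b}\varphi_n^2\le2^{-12}$. Then $b\le2049B^2$, and*

$$\boxed{\mathbb E\,\mathrm{dist}^2(w_i,Z)\le\Big(1-\frac{10^{-5}}{B^2}\Big)^{\lfloor i/(4\tau+b)\rfloor}\,\mathbb E\,\mathrm{dist}^2(w_0,Z).}\tag{15}$$

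*(b) For every $n\ge2$, there is a left-stochastic network with $3(n+1)$ agents, memory at most $16$, and $\tau\le12n+2$, in which halving the error from some deterministic start takes at least $2^{n-1}$ iterations.*

*Proof:* See Appendix E. ∎

Thus, under the general combination rules of [1], the mean graph can cease to predict the convergence time once consecutive iterations are dependent.

## VI. Steady-State Performance

### A. General Convex Costs

We now remove Assumption 2. Let $w^\infty$ be a fixed point of (3), and define $\epsilon$ and $\tau$ using $Z=\{w^\infty\}$. Put $\psi_k^\infty=w_k^\infty-\bar\mu_k\nabla J_k(w_k^\infty)$ and
$$\sigma^2\triangleq\max_k\mathrm{Var}\big(\mu_k(i)g_{k,i}(w_k^\infty)\big)+\max_k\mathrm{Var}\Big(\sum_\ell a_{\ell k}(i)\psi_\ell^\infty\Big).$$

**Theorem 5 (Mean-square stability).** *Let Assumption 1 hold. If $\theta<1$ and $\tau<\infty$, then*

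$$\boxed{\epsilon^2(w_i)\le\Big(1-\frac{1-\theta}8\Big)^{\lfloor i/(4\tau)\rfloor}\epsilon^2(w_0)+\frac{72\,\tau\sigma^2}{(1-\theta)^2}.}\tag{16}$$

*Proof:* See Appendix F. ∎

Suppose that $\theta\le\frac12$, that the costs share a minimizer, and that $J_k$ is $\lambda_k$-strongly convex. Then $\tau=O(1/\min_k\bar\mu_k\lambda_k)$ and the second term of $\sigma^2$ vanishes. In that case, (16) takes the $O(\nu)$ form of [1, Theorem 1].

### B. Quadratic Costs

Bound (16) does not capture the noise reduction that cooperation provides. The next result shows that this reduction is also preserved.

Let $g_{k,i}(w)=H_{k,i}(w-w^o)+v_{k,i}$ satisfy Assumption 1, with $H_{k,i}$ symmetric. Assume that the $v_{k,i}$ have zero mean given all the matrices $H_{\ell,i}$. Assume also that the injected noise $\mathrm{col}_k\{\mu_k(i)v_{k,i}\}$ has covariance between $q_-I$ and $q_+I$. Starting all agents at $w^o$, define
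$$\mathrm{MSD}\triangleq\lim_{i\to\infty}\frac1N\sum_k\mathbb E\|w_{k,i}-w^o\|^2.$$
Let $\Gamma$ be the same limit for (3) when white noise of covariance $I$ is added in the adaptation step.

**Theorem 6 (Steady-state comparison).** *If every $A_i$ is doubly stochastic and $\theta<1$, then*

$$\boxed{q_-\,\Gamma\le\mathrm{MSD}\le\frac{4q_+}{1-\theta}\,(\Gamma+M).}\tag{17}$$

*If $\bar a_{kk}\ge\delta>0$ for all $k$, then $M\le\Gamma/\delta^2$.*

*Proof:* See Appendix G. ∎

The step-sizes need not be small, the matrices $A_i$ need not be symmetric, and the individual Hessians may be singular.

## VII. Conclusion

Under failures that are independent over time, the mean network determines the convergence time of nonlinear diffusion up to a factor that depends only on a local dispersion index. The same principle applies to all relaxed nonexpansive iterations. The upper bound extends to delays and, for doubly-stochastic networks, to failures with memory.

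Some limits remain. The two-sided steady-state comparison is proved only for quadratic costs and doubly-stochastic weights. The delays in Theorem 3 may not depend on the block currently selected. We do not know whether the power of $B$ in (15) is optimal.

## Appendix A: Proof of Lemma 1

Let $\Phi$ be the map formed by $4\tau$ iterations of (3), and let $Q=(\bar A^{\mathsf T})^{4\tau}$. Each map $I-\bar\mu_\ell\nabla J_\ell$ is nonexpansive, so
$$\|\Phi_k(x)-\Phi_k(x')\|\le\sum_\ell Q_{k\ell}\|x_\ell-x'_\ell\|.$$
Let $\pi$ be a probability vector with $\pi^{\mathsf T}Q=\pi^{\mathsf T}$, chosen uniform if $\bar A$ is doubly stochastic. Fix deterministic $x$ and $z\in Z$, and put
$$r_\ell=\|x_\ell-z_\ell\|,\qquad s_k^2=\sum_\ell Q_{k\ell}r_\ell^2,\qquad s^2=\sum_\ell\pi_\ell r_\ell^2.$$
We claim that some $z'\in Z$ satisfies

$$\|\Phi_k(x)-z'_k\|\le(s+s_k)/4\quad\text{for all }k.\tag{18}$$

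For $R\ge0$, form $x^R$ by projecting each $x_\ell$ onto the ball of radius $R$ about $z_\ell$. Then $\epsilon(\Phi(x^R))\le R/16$. Let $z^R\in Z$ attain this error. It is unique by strong convexity, and it depends continuously on $\Phi(x^R)$. We obtain

$$\|\Phi_k(x)-z_k^R\|\le\frac R{16}+\sum_\ell Q_{k\ell}(r_\ell-R)_+.\tag{19}$$

We use $(r-R)_+\le r^2/(4R)$. If the value of $R$ chosen below is zero, the corresponding weighted sum vanishes directly.

If $Z$ is a single point, then $z^R=z$. Choosing $R=2s_k$ in (19) gives the bound $s_k/4$.

Otherwise, take distinct $u,v\in\mathcal W^o$. Start the agents of a set $\mathcal S$ at $u$ and the others at $v$. All iterates stay on the segment between $u$ and $v$, where the gradients vanish. The error contracts by $1/16$, so
$$\Big|\sum_{\ell\in\mathcal S}(Q_{k\ell}-Q_{k'\ell})\Big|\le\frac1{16}\quad\text{for all }k,k',\mathcal S.$$
Since $\pi$ is a mixture of the rows of $Q$, it follows that $\sum_\ell(Q_{k\ell}-\pi_\ell)_+\le1/16$. With $R=2s$, the right side of (19) is at most
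$$\frac s8+\sum_\ell\pi_\ell(r_\ell-R)_++\sum_\ell(Q_{k\ell}-\pi_\ell)_+r_\ell\le\frac s8+\frac s8+\frac{s_k}4,$$
where the last step uses the Cauchy–Schwarz inequality. This proves (18).

Squaring (18) gives $\|\Phi_k(x)-z_k'\|^2\le(s^2+s_k^2)/8$. For random $(x,z)$, the expectation is at most $\frac14\max_\ell\mathbb Er_\ell^2$. In the doubly-stochastic case, the sum over $k$ is at most $\frac14\sum_\ell r_\ell^2$. ∎

## Appendix B: Proof of Theorem 1

We use the elementary inequality

$$\frac{\mathrm{Var}(u+v)}{\alpha+\beta}\le\frac{\mathrm{Var}(u)}\alpha+\frac{\mathrm{Var}(v)}\beta,\qquad\alpha,\beta>0.\tag{20}$$

Fix a square-integrable $Z$-valued function $z$ of $x_0$. Define vectors in $\mathbb R^N$ by
$$X_j(k)=\mathbb E\|x_{k,j}-z_k\|^2,\quad Y_j(k)=\mathbb E\|y_{k,j}-z_k\|^2,\quad E_j(k)=\mathbb E\|x_{k,j}-y_{k,j}\|^2.$$
Let $V_j(k)$ and $V_j'(k)$ be the expected conditional variances of $F_k^j(x_{j-1})$ and $F_k^j(y_{j-1})$, given the past. Let $P_j$ be the matrix in (7) for $F^j$.

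Applying (7) conditionally to the pairs $(x_{j-1},z)$ and $(y_{j-1},z)$ gives

$$X_j+\frac{1-\theta}\theta V_j\le P_jX_{j-1},\qquad Y_j+\frac1\theta V_j'\le P_jY_{j-1}.\tag{21}$$

In particular, $\epsilon$ is nonincreasing along both recursions.

Next,
$$E_j(k)=\mathbb E\|\bar F_k^j(x_{j-1})-\bar F_k^j(y_{j-1})\|^2+V_j(k).$$
We bound this in two ways. First, we apply (7) directly. Second, we write $F^j(x_{j-1})$ as $[F^j(x_{j-1})-F^j(y_{j-1})]+F^j(y_{j-1})$, use (20) with weights $\theta$ and $1-\theta$, and then apply (7). The results are

$$E_j\le P_jE_{j-1}+V_j,\qquad E_j\le P_jE_{j-1}+\frac{V_j'}{1-\theta}.\tag{22}$$

Let $c=\theta/(1-\theta)$. Adding $c$ times (21) to (22) cancels the variances:
$$E_j+cX_j\le P_j(E_{j-1}+cX_{j-1}),\qquad E_j+cY_j\le P_j(E_{j-1}+cY_{j-1}).$$
Since $E_0=0$ and $Y_0=X_0$,

$$E_n+c\max\{X_n,Y_n\}\le c\,P_n\cdots P_1X_0.\tag{23}$$

This proves (9).

Now let $z'$ be any square-integrable $Z$-valued random vector, and put $z''=\rho z+(1-\rho)z'\in Z$. Using convexity, the identity $\rho=2c(1-\rho)$, and (23), we get

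$$\begin{aligned}\mathbb E\|x_{k,n}-z_k''\|^2&\le\rho X_n(k)+2(1-\rho)\big(E_n(k)+\mathbb E\|y_{k,n}-z_k'\|^2\big)\\&\le\rho\max_\ell X_0(\ell)+2(1-\rho)\,\mathbb E\|y_{k,n}-z_k'\|^2.\end{aligned}\tag{24}$$

Maximizing over $k$ and minimizing over $z$ and $z'$ proves the first inequality in (10). The second follows by exchanging $x_n$ and $y_n$.

If one recursion halves every error in $t$ iterations, then by (10) the other multiplies every squared error by at most

$$\frac{1+\rho}2=1-\frac{1-\theta}{2(1+\theta)}\le1-\frac{1-\theta}4\tag{25}$$

in $t$ iterations. Restarting the comparison $\lceil2(1+\theta)\ln4/(1-\theta)\rceil\le6/(1-\theta)$ times reduces the squared error by a factor of four. ∎

## Appendix C: Proof of Theorem 2

Since $\bar\mu_kL_k\le2\theta$, Lemma 1 applies. The halving time of (3) over random starts therefore lies in $[\tau,4\tau]$. Lemma 2 and Theorem 1 give (11), and the decay bound follows because $\epsilon$ is nonincreasing.

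For the bound on $\tau$, translate so that $w^o=0$, and measure lengths in units of $\max_k\|\bar w_{k,0}\|$. Put $f_\ell=\bar\mu_\ell(J_\ell-J_\ell(0))$. Each $f=f_\ell$ is convex, has a $\gamma$-Lipschitz gradient, and has minimum $f(0)=0$. Since $\gamma\le1$, the standard inequalities for smooth convex functions give

$$\|\nabla f(u)\|^2\le2\gamma f(u),\qquad\|u-\nabla f(u)\|^2\le\|u\|^2-2f(u),\qquad f(v)\le2f(u)+\gamma\|u-v\|^2.\tag{26}$$

Fix $k$ and $t\ge m$. Let $K_0=k,K_1,\dots$ be a Markov chain with transition matrix $\bar A^{\mathsf T}$. Put $u_j=\bar w_{K_j,t-j}$ and $h_j=\nabla f_{K_j}(u_j)$. By (3), the vectors $d_j=u_j-h_j-u_{j-1}$ are martingale differences. Hence (26) gives
$$\mathbb E\|u_{j-1}\|^2+\mathbb E\|d_j\|^2\le\mathbb E\|u_j\|^2-2\,\mathbb Ef_{K_j}(u_j).$$
Let $D=\sum_{j=1}^t\mathbb E\|d_j\|^2$ and $C=\sum_{j=1}^t\mathbb Ef_{K_j}(u_j)$. We conclude that $D+2C\le1$ and that $\mathbb E\|u_j\|^2\ge\|u_0\|^2$.

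For $0\le j\le t-m$, conditions (12) and (26) give
$$\frac\lambda2\|u_0\|^2\le\mathbb Ef_{K_{j+m}}(u_j)\le2\,\mathbb Ef_{K_{j+m}}(u_{j+m})+\gamma\,\mathbb E\|u_{j+m}-u_j\|^2,$$
while
$$\mathbb E\|u_{j+m}-u_j\|^2\le\sum_{r=j+1}^{j+m}\big(2\,\mathbb E\|d_r\|^2+4m\gamma\,\mathbb Ef_{K_r}(u_r)\big).$$
Summing over $j$,
$$\frac\lambda2(t-m+1)\|u_0\|^2\le(1+2m^2\gamma^2)\,2C+2m\gamma D\le1+2m^2\gamma^2.$$
Thus $\|\bar w_{k,t}\|=\|u_0\|\le\frac12$ once $t-m+1\ge8(1+2m^2\gamma^2)/\lambda$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

Nonexpansiveness of $T$ is equivalent to

$$2(x-y)^{\mathsf T}(Sx-Sy)\ge\|Sx-Sy\|^2.\tag{27}$$

*Part (a).* Put $G=Sx-Sy$. With $\theta=\eta$, the left side of (7) is at most
$$\|x-y-\eta pG\|^2+\eta p(1-p)\|G\|^2\le\|x-y\|^2-\eta p\big(2(x-y)^{\mathsf T}G-\|G\|^2\big).$$
By (27), the update is an $\eta$-stage. Its mean is $I-\eta pS$, so Theorem 1 applies.

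*Part (b).* Apply (a) with $\eta=\frac12$, where $U_i=I$ with probability $q=2h$ and $U_i=0$ otherwise. The number $n_t$ of updates made by time $t$ is binomial. The mean-square distance to $Z$ is therefore multiplied by at most
$$4\,\mathbb E\,4^{-n_t/\tau_{1/2}}=4\big(1-q(1-4^{-1/\tau_{1/2}})\big)^t\le4\exp\Big(-\frac{3qt}{4\tau_{1/2}}\Big).$$
This is at most $\frac14$ when $t\ge3.7\,\tau_{1/2}/q$. Hence this recursion has halving time at most $5\tau_{1/2}/q$, and (a) gives $\tau_h\le60\,\tau_{1/2}/q$.

*Part (c).* Put $s_i=\eta^2p\,\mathbb E\|S\hat x_i\|^2$, with $s_i=0$ for $i<0$, and define
$$r_i=\sum_{j=1}^ds_{i-j},\qquad h_i=\sqrt p\sum_{j=1}^d(d-j+1)s_{i-j}.$$
Then $\mathbb E\|x_i-\hat x_i\|^2\le d\,r_i$ and $h_{i+1}=h_i+\sqrt p\,(ds_i-r_i)$.

Let $y$ be determined by the past, and put $y^+=y-\eta pSy$ and $G=S\hat x_i-Sy$. A mean–variance decomposition and (27) give

$$\mathbb E\|x_{i+1}-y^+\|^2\le\mathbb E\|x_i-y\|^2-\eta p(1-\eta p)\mathbb E\|G\|^2+2\eta p\,\mathbb E\big[\|x_i-\hat x_i\|\|G\|\big]+(1-p)s_i.\tag{28}$$

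For $y=z\in Z$, the negative term equals $-(1/\eta-p)s_i$, and the cross term is at most $\sqrt p\,(r_i+ds_i)$. Since $1+2d\sqrt p\le1/(2\eta)$,

$$\mathbb E\|x_{i+1}-z\|^2+h_{i+1}\le\mathbb E\|x_i-z\|^2+h_i-\frac{s_i}{2\eta}.\tag{29}$$

For general $y$, we have $\eta p\le\frac12$, so the two terms in (28) that contain $G$ sum to at most $2\eta pd\,r_i\le\sqrt p\,r_i$. Therefore

$$\mathbb E\|x_{i+1}-y^+\|^2+h_{i+1}\le\mathbb E\|x_i-y\|^2+h_i+\frac{s_i}{2\eta}.\tag{30}$$

Let $\Lambda_i=\mathbb E\,\mathrm{dist}^2(x_i,Z)+h_i$, which is nonincreasing by (29). Fix $i_0$, and put $n=i_0+d+\tau_{\eta p}$ and $D=\sum_{i=i_0}^{n-1}s_i/(2\eta)$. Taking $z$ in (29) to be the projection of $x_{i_0}$ onto $Z$ gives
$$\Lambda_n\le\Lambda_{i_0}-D.$$

Now start the recursion $y_{i+1}=y_i^+$ from $y_{i_0+d}=x_{i_0+d}$. We have $h_{i_0+d}\le\sum_{i=i_0}^{i_0+d-1}s_i/(2\eta)$, so (30) gives $\mathbb E\|x_n-y_n\|^2+h_n\le D$. Also $\mathbb E\,\mathrm{dist}^2(y_n,Z)\le\Lambda_{i_0}/4$. Consequently,
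$$\Lambda_n\le\tfrac12\Lambda_{i_0}+2D.$$
Eliminating $D$ between the last two displays gives $\Lambda_n\le\frac56\Lambda_{i_0}$. Since $h_0=0$, (13) follows.

*Corollary 1.* Lieder's theorem [19] states that, for a nonexpansive map $\bar F$ with fixed point $z$, the iterates $y_j=(y_0+j\bar F(y_{j-1}))/(j+1)$ satisfy
$$\|y_n-\bar F(y_n)\|\le\frac{2\|y_0-z\|}{n+1}.$$
The error bound then gives $\mathrm{dist}(y_n,Z)\le\frac12\mathrm{dist}(y_0,Z)$.

Regard the anchor as an additional agent. By convexity, the map $(u,x)\mapsto\big(u,(u+jF^j(x))/(j+1)\big)$ is a $\theta$-stage that fixes $(z,z)$ for every $z\in Z$. Apply (24) to the second component, with $z$ and $z'$ given by the projections of $x_0$ and $y_n$ onto $Z$. The claim follows from (25). ∎

## Appendix E: Proof of Theorem 4

*Part (a).* Since $\varphi_n\le B/n$, we have $\sum_{n>2b}\varphi_n^2\le B^2/(2b)$. This gives the bound on $b$.

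Let $F^j$ be the map of half-step $j$, and let $\bar F^j$ be its counterpart in (3). Under the hypotheses, both are firmly nonexpansive in the Euclidean norm and fix $Z$. For $\mathbb F_0$-measurable $y$ and $z\in Z$, we claim that

$$\big\|\mathbb E[F^j(y)\mid\mathbb F_r]-\bar F^j(y)\big\|^2\le\varphi_{j-r}^2\big(\|y-z\|^2-\|\bar F^j(y)-z\|^2\big).\tag{31}$$

For an adaptation step, (14) bounds the left side by $\varphi_{j-r}^2\|y-\bar F^j(y)\|^2$, and firm nonexpansiveness gives (31). For a combination step, the squared norm of the $k$-th block is at most $\varphi_{j-r}^2$ times
$$(1-\bar a_{kk})\sum_\ell\bar a_{\ell k}\|y_\ell-y_k\|^2\le\frac12\sum_{\ell,m}\bar a_{\ell k}\bar a_{mk}\|y_\ell-y_m\|^2=\sum_\ell\bar a_{\ell k}\|y_\ell-z_\ell\|^2-\|\bar F_k^j(y)-z_k\|^2,$$
where we used $\bar a_{kk}\ge\frac12$. Summing over $k$ proves (31).

Let $x_j$ be the state after $j$ half-steps, and let $z$ be the projection of $x_0$ onto $Z$. Measure lengths so that $\mathbb E\|x_0-z\|^2=1$. Put
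$$n=2b+8\tau,\qquad s_j^2=\mathbb E\|x_j-x_{j-1}\|^2,\qquad D=\sum_{j=1}^ns_j^2.$$
Firm nonexpansiveness gives

$$\mathbb E\,\mathrm{dist}^2(x_n,Z)\le1-D.\tag{32}$$

Set $y_{2b}=x_0$ and $y_j=\bar F^j(y_{j-1})$ for $j>2b$. These vectors are $\mathbb F_0$-measurable, and Lemma 1 gives $\mathbb E\,\mathrm{dist}^2(y_n,Z)\le\frac14$. The nonnegative numbers $e_j^2=\mathbb E\|y_{j-1}-z\|^2-\mathbb E\|y_j-z\|^2$ sum to at most one.

Let $\zeta_j=F^j(y_{j-1})-y_j$. Then
$$\begin{aligned}\|x_j-y_j\|^2&=\|x_j-F^j(y_{j-1})\|^2+2(x_j-y_j)^{\mathsf T}\zeta_j-\|\zeta_j\|^2\\&\le\|x_{j-1}-y_{j-1}\|^2+\|x_j-x_{j-1}\|^2+2(x_{j-1}-y_j)^{\mathsf T}\zeta_j.\end{aligned}$$
Write $x_{j-1}-y_j=(x_0-y_j)+\sum_{r=1}^{j-1}(x_r-x_{r-1})$. Condition the first term on $\mathbb F_0$ and the $r$-th increment on $\mathbb F_r$. By (31) and $\mathbb E\|x_0-y_j\|^2\le4$,
$$\mathbb E(x_{j-1}-y_j)^{\mathsf T}\zeta_j\le2\varphi_je_j+\sum_{r=1}^{j-1}s_r\varphi_{j-r}e_j.$$
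Sum over $2b<j\le n$. Using Young's convolution inequality, the choice of $b$, and $\mathbb E\|x_{2b}-y_{2b}\|^2\le2b\sum_{j\le2b}s_j^2$, we obtain
$$\mathbb E\|x_n-y_n\|^2\le2bD+2B\sqrt D+\frac1{16}.$$

If $D\le10^{-5}/B^2$, the right side is less than $\frac19$, so $\mathbb E\,\mathrm{dist}^2(x_n,Z)\le(\frac12+\frac13)^2$. Otherwise we use (32). In both cases the contraction factor is at most $1-10^{-5}/B^2$. Condition (14) is preserved under a shift of the time origin, and the distance to $Z$ never increases. This proves (15).

*Part (b).* Label the agents by $(h,c)$, with level $h\in\{0,\dots,n\}$ and color $c\in\{1,2,3\}$. Agents at level zero have cost $w^2/2$, and the others have cost zero. All step-sizes equal one.

Let $\xi_i$, $i\in\mathbb Z$, be i.i.d. uniform colors. At iteration $i$, agent $(h,c)$ gives weight $\frac12$ to itself and weight $\frac12$ to $(h',\xi_{i-1})$, where
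$$h'=\begin{cases}\min\{h+1,n\},&c=\xi_i\quad\text{(up)},\\\max\{h-1,0\},&c\ne\xi_i\quad\text{(down)}.\end{cases}$$
Each nonzero mean weight is at least $1/18$, and $A_i$ depends only on $(\xi_{i-1},\xi_i)$. Thus (14) holds with $\varphi_1=\varphi_2=8$ and all later terms zero.

Start every agent at one. Given the matrices, $w_{k,i}$ is the probability that a walk from $k$, driven by $A_i,A_{i-1},\dots,A_1$, avoids level zero in steps $1,\dots,i$. In the mean network, the level has drift at most $-\frac16$ whenever it is positive. The expected hitting time is therefore at most $6n+1$. The recursion is linear with nonnegative coefficients, so this start is the worst one, and Markov's inequality gives $\tau\le12n+2$.

In the asynchronous network, consider a move made at index $i$. The directions chosen so far depend only on the walk's own coin flips and on $\xi_{i'}$ for $i'\ge i$. The new color is $\xi_{i-1}$. With probability $\frac12$, the next move occurs at index $i-1$ and is certainly up. Otherwise it compares two fresh colors and is up with probability $\frac13$. Hence all moves after the first are independently up with probability $\frac23$.

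By the gambler's ruin formula, an excursion from level $n-1$ reaches zero before $n$ with probability $1/(2^n-1)$. At most $i$ such excursions begin in $i$ steps. For an agent $k$ at level $n$, it follows that $\mathbb Ew_{k,i}\ge1-i/(2^n-1)$. This exceeds $\frac12$ for $i<2^{n-1}$. ∎

## Appendix F: Proof of Theorem 5

We repeat the argument of Appendix B, measuring errors from $w^\infty$ after a combination step and from $\psi^\infty$ after an adaptation step. The mean stages map these two points to one another. Let $\sigma_j^2$ be the term of $\sigma^2$ that corresponds to stage $j$, and put $\vartheta=(1+\theta)/2$.

Apply (20) with weights $\theta$ and $\vartheta-\theta$, and then apply (7). The first inequality in (21) becomes

$$X_j+\frac{1-\vartheta}\vartheta V_j\le P_jX_{j-1}+\frac{2\sigma_j^2}{1-\theta}\,\mathbb 1.\tag{33}$$

The first inequality in (22) is unchanged. Let $\rho'=2\vartheta/(1+\vartheta)$. The cancellation that led to (24) now gives, after $t$ iterations from a common start,
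$$\epsilon^2(w_t)\le\rho'\Big(\epsilon^2(w_0)+\frac{2t\sigma^2}{1-\theta}\Big)+2(1-\rho')\,\epsilon^2(\bar w_t).$$
Take $t=4\tau$. By Lemma 1 and (25), with $\vartheta$ in place of $\theta$,
$$\epsilon^2(w_{4\tau})\le\Big(1-\frac{1-\theta}8\Big)\epsilon^2(w_0)+\frac{8\tau\sigma^2}{1-\theta}.$$
Iterating this bound accumulates at most $64\tau\sigma^2/(1-\theta)^2$. By (33), a final incomplete block adds at most $8\tau\sigma^2/(1-\theta)$. ∎

## Appendix G: Proof of Theorem 6

Put $\mathcal A_i=A_i\otimes I_M$ and $\mathcal B_i=I-\mathrm{diag}_k\{\mu_k(i)H_{k,i}\}$. For $t\ge1$, let
$$\Phi_t=\mathcal A_t^{\mathsf T}\mathcal B_t\cdots\mathcal A_2^{\mathsf T}\mathcal B_2\mathcal A_1^{\mathsf T},$$
and let $\Phi_0=I$. Define $\alpha_t=\mathbb E\|\Phi_t\|_F^2$ and $\beta_t=\|\mathbb E\Phi_t\|_F^2$.

The contributions of noise injected at different times are orthogonal. Each noise vector is independent of the product that multiplies it. Hence

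$$\frac{q_-}N\sum_{t\ge1}\alpha_t\le\mathrm{MSD}\le\frac{q_+}N\sum_{t\ge1}\alpha_t,\qquad\Gamma=\frac1N\sum_{t\ge1}\beta_t.\tag{34}$$

Jensen's inequality gives $\alpha_t\ge\beta_t$, which proves the lower bound.

For the upper bound, apply (23) to the noiseless recursion with a deterministic start $x$ and with $z=0$. Linearity gives $E_n=X_n-Y_n$. The matrices $P_j$ are doubly stochastic, so summing over the agents yields

$$\mathbb E\|\Phi_ux\|^2\le\theta\|x\|^2+(1-\theta)\|(\mathbb E\Phi_u)x\|^2.\tag{35}$$

We have $\|\mathcal A_i\|\le1$. Also $\mathcal B_i$ is symmetric, and $\mathbb E\mathcal B_i^2\preceq I$ by Lemma 2. It follows that $\alpha_t$ is nonincreasing. It also follows, by induction, that the matrix $C_t=\mathbb E[\mathcal B_{t+1}\Phi_t\Phi_t^{\mathsf T}\mathcal B_{t+1}]$ satisfies $C_t\preceq I$ and $\mathrm{Tr}\,C_t\le\alpha_t$.

For $t,u\ge1$, the matrix $\Phi_{t+u}$ is an independent copy of $\Phi_u$ multiplied by $\mathcal B_{t+1}\Phi_t$. Applying (35) to each column of the latter gives

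$$\alpha_{t+u}\le\theta\alpha_t+(1-\theta)\beta_u.\tag{36}$$

This also holds for $t=0$, by (35), and for $u=0$, because $\alpha_t\le NM=\beta_0$.

Let $K=\lceil2/(1-\theta)\rceil$. For each $j\ge0$, use (36) with $u=\lfloor j/K\rfloor$ and $t=j-u$. Each value of $u$ occurs $K$ times. Each value of $t$ occurs once, except that positive multiples of $K-1$ occur twice. Since $\alpha_t$ is nonincreasing, the partial sums $S_n=\sum_{j=0}^n\alpha_j$ satisfy
$$S_n\le\theta\Big(1+\frac1{K-1}\Big)S_n+(1-\theta)K\sum_{u\ge0}\beta_u.$$
Therefore
$$S_n\le\frac{(1-\theta)K(K-1)}{(1-\theta)K-1}\sum_{u\ge0}\beta_u\le\frac{4}{1-\theta}\,N(\Gamma+M).$$
Together with (34), this proves (17). Finally, $\Gamma\ge\beta_1/N=M\|\bar A\|_F^2/N\ge M\delta^2$. ∎

## References

[1] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks, Part I: Modeling and stability analysis," *IEEE Trans. Signal Process.*, 2015; arXiv:1312.5434.

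[2] X. Zhao and A. H. Sayed, "Part II: Performance analysis" and "Part III: Comparison analysis," *IEEE Trans. Signal Process.*, 2015; arXiv:1312.5438 and arXiv:1312.5439.

[3] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, 2014.

[4] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 2006.

[5] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, 2014; arXiv:1110.1751.

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *Proc. ICML*, 2020.

[7] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," *Proc. IEEE CDC*, 2013.

[8] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, 2015.

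[9] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: An algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, 2016.

[10] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," arXiv:2109.04522.

[11] R. Hannah and W. Yin, "More iterations per second, same quality: Why asynchronous algorithms may drastically outperform traditional ones," arXiv:1708.05136.

[12] N. Hermer, D. R. Luke, and A. Sturm, "Random function iterations for consistent stochastic feasibility," *Numer. Funct. Anal. Optim.*, 2019.

[13] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Trans. Autom. Control*, 2021.

[14] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," arXiv:2010.01956.

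[15] B. Gerencsér and M. Kornyik, "On convergence rate bounds for Markovian push-sum algorithms," arXiv:2611.30824.

[16] E. Carson and Y. Ma, "Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis," arXiv:2609.15605.

[17] J. Paeng, J. Park, and E. K. Ryu, "Coordinate-update algorithms can efficiently detect infeasible optimization problems," arXiv preprint, 2023.

[18] D. L. McLeish, "A maximal inequality and dependent strong laws," *Ann. Probab.*, 1975.

[19] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

[20] Q. Tran-Dinh and Y. Luo, "Randomized block-coordinate optimistic gradient algorithms for root-finding problems," arXiv preprint, 2023.
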